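# A Short Proof of Almost Sure Stabilization of Switched Stochastic Systems Under Random Mode Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time switched linear system is considered whose mode is a finite, irreducible, aperiodic Markov chain. The controller sees the mode only at the instants of an independent renewal process with finite mean interval length. We give a short proof of the sufficient condition for almost sure asymptotic stabilization obtained for this setting by Cetinkaya and Hayakawa, with no additional assumption. The proof compares the system with its restart at the next observation instant and shows directly that the state is square summable almost surely. It uses no ergodic theorem, no law of large numbers, and no enlarged Markov chain. An example with heavy-tailed observation intervals illustrates the argument.

## 1 Introduction

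Linear systems with Markovian switching are a standard model for plants whose dynamics change abruptly and at random (Costa, Fragoso and Marques, 2005). Their almost sure stability is usually studied by bounding the growth of a Lyapunov-like function in each mode and averaging the logarithms of the bounds with an ergodic theorem (e.g., Bolzern, Colaneri and De Nicolao, 2004).

This averaging is harder when the mode is observed only occasionally. The growth bound then depends on both the actual mode and the last observed mode, and this pair need not be a time-homogeneous Markov chain. Cetinkaya and Hayakawa (2014, Theorem 4.1), extending their conference paper (2013), obtained a stabilization condition for a finite, irreducible, aperiodic mode signal observed at independent renewal instants with finite mean spacing. Their proof builds a countable-state Markov chain of mode sequences and finds its invariant distribution. It then combines the ergodic theorem for that chain with the strong law for renewal processes. Ogura and Cetinkaya (2014) and Ogura, Cetinkaya, Hayakawa and Preciado (2015) use a finite extended Markov chain instead, but they study mean square stability under observations generated by a finite-state chain. We know of no later proof of the almost sure result.

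In this paper we prove that result in full by examining a single observation interval. Let $J$ be the sum over all times of the accumulated growth bounds. Restarting the system at the end of the first interval does not affect whether $J$ is finite. From this fact we derive
$$
0\le \Gamma\,\mathbb P[J=\infty],
$$
where $\Gamma$ is the quantity that the stabilization condition requires to be negative. Hence $J$ is finite almost surely, and stability and convergence follow together.

The ingredients have the following origins. The theorem and its quadratic Lyapunov bound are due to Cetinkaya and Hayakawa. Comparing a functional with a shifted copy of the same distribution is the idea of Garsia (1965). Our use of it is modeled on the proof of Birkhoff's theorem in Katok and Hasselblatt (1995, Section 4.1); see also Fitzsimmons (2021). Those arguments use running maxima, whereas we use the logarithm of a partial sum of $J$ and shift by a whole observation interval. Lemma 3.1 below is the classical harmonic function argument for invariant events. Finally, $J$ is a Markov-modulated perpetuity, and general convergence criteria for such series are given by Alsmeyer and Buckmann (2016). We invoke no result from these works. The contribution is the direct proof.

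Section 2 fixes notation. Section 3 describes the closed-loop system and contains the probabilistic argument. The stabilization theorem is proved in Section 4. Section 5 gives an example, and Section 6 concludes.

## 2 Mathematical Preliminaries

Let $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The Euclidean norm is $\|\cdot\|$, the indicator of an event $G$ is $\mathbf 1_G$, and the extreme eigenvalues of a symmetric matrix $R$ are $\lambda_{\min}(R)$ and $\lambda_{\max}(R)$.

Besides the Markov property at a fixed time and dominated convergence, we need one elementary fact. If $P$ is a finite, irreducible, aperiodic stochastic matrix, then all entries of $P^d$ are positive for all sufficiently large $d$ (Levin and Peres, 2017, Proposition 1.7).

### 2.1 Renewal Instants

Let $\tau_1,\tau_2,\ldots$ be independent $\mathbb N$-valued random variables with
$$
\mathbb P[\tau_i=\tau]=\mu_\tau,\qquad \hat\tau\triangleq\sum_{\tau\in\mathbb N}\tau\mu_\tau<\infty .
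$$
The renewal instants are $t_0\triangleq0$ and $t_i\triangleq\tau_1+\cdots+\tau_i$. Nothing else is assumed about $\mu$.

### 2.2 Stability Notions

The zero solution of a stochastic system is *almost surely stable* if to each $\epsilon,\rho>0$ there corresponds a $\delta>0$ such that
$$
\|x(0)\|<\delta\quad\Longrightarrow\quad \mathbb P\Big[\sup_{k\in\mathbb N_0}\|x(k)\|>\epsilon\Big]<\rho. \tag{1}
$$
It is *asymptotically stable almost surely* if, in addition, $x(k)\to0$ with probability one for every initial state.

## 3 Switched Stochastic Systems with Random Mode Observations

### 3.1 The Closed-Loop System

The plant is
$$
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad x(0)=x_0,\quad r(0)=r_0, \tag{2}
$$
where $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m}$ for $i\in\mathcal M\triangleq\{1,\ldots,M\}$. The mode signal $r$ is an irreducible, aperiodic Markov chain on $\mathcal M$, independent of $(\tau_i)_{i\in\mathbb N}$. It has transition matrix $P$ and invariant distribution $\pi$. The entries of $P^l$ are written $p^{(l)}_{i,j}$, with $P^0=I$.

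The controller observes the mode at the instants $t_i$ and holds the observed value:
$$
u(k)=K_{\sigma(k)}x(k),\qquad \sigma(k)\triangleq r(t_i)\quad\text{for } t_i\le k<t_{i+1}. \tag{3}
$$

We write $\mathbb P_i$ for the law of $(r,\tau_1,\tau_2,\ldots)$ when $r(0)=i$, and we set $\mathbb P_\pi\triangleq\sum_i\pi_i\mathbb P_i$. The corresponding expectations are $\mathbb E_i$ and $\mathbb E_\pi$. The system (2) evolves under $\mathbb P=\mathbb P_{r_0}$.

### 3.2 Restarting at an Observation Instant

For a random variable $Y=f(r(\cdot),\tau_1,\tau_2,\ldots)$, define its *restart* by
$$
Y'\triangleq f(r(t_1+\cdot),\tau_2,\tau_3,\ldots).
$$
For instance, $r'(k)=r(t_1+k)$ and $\sigma'(k)=\sigma(t_1+k)$.

Let $\mathcal H$ be the $\sigma$-algebra generated by the countable partition into events $\{t_1=\tau,\ r(0)=q_0,\ldots,r(\tau)=q_\tau\}$. Given such an event, $r(\tau+\cdot)$ is a Markov chain with matrix $P$ started at $q_\tau$. The sequence $\tau_2,\tau_3,\ldots$ keeps its law and remains independent of this chain. Thus, for bounded $Y$ and any distribution of $r(0)$,
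$$
\mathbb E[Y'\mid\mathcal H]=\mathbb E_{r(t_1)}[Y]. \tag{4}
$$
Moreover, $\mathbb P_i[r(t_1)=j]$ is the $(i,j)$th entry of the stochastic matrix $Q\triangleq\sum_\tau\mu_\tau P^\tau$. Since $\pi Q=\pi$, taking expectations in (4) gives
$$
\mathbb E_\pi[Y']=\mathbb E_\pi[Y]. \tag{5}
$$

An event that is unchanged by the restart is independent of the first interval, as the next lemma shows.

**Lemma 3.1.** *Let $G$ be an event with $(\mathbf 1_G)'=\mathbf 1_G$. Then $\mathbb P_i[G]$ has the same value $g$ for all $i\in\mathcal M$, and $\mathbb P_\pi[G\mid\mathcal H]=g$.*

**Proof.** Put $h_i\triangleq\mathbb P_i[G]$. By (4), the conditional probability of $G$ given $\mathcal H$ is $h_{r(t_1)}$. Taking expectations under each $\mathbb P_i$ gives $h=Qh$.

Choose $\tau$ with $\mu_\tau>0$. Entrywise, $Q^d\ge\mu_\tau^dP^{\tau d}>0$ for large $d$. Since $h=Q^dh$, the largest entry of $h$ is an average of all its entries with positive weights. Hence all entries are equal, and both claims follow. $\square$

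Now let $\zeta_{i,j}>0$, $i,j\in\mathcal M$, be arbitrary scalars, and define
$$
\eta(k)\triangleq\prod_{l=0}^{k-1}\zeta_{r(l),\sigma(l)},\qquad
J_N\triangleq\sum_{k=0}^{N-1}\eta(k),\qquad
J\triangleq\sum_{k=0}^{\infty}\eta(k).
$$
Here $\eta(0)=1$, so $J_N\ge1$ for $N\in\mathbb N$. The variable $\ln\eta(t_1)$ is $\mathcal H$-measurable, and it is integrable because $|\ln\eta(t_1)|\le t_1\max_{i,j}|\ln\zeta_{i,j}|$. Since $\sigma(l)=r(0)$ for $l<t_1$, and $t_1$ is independent of $r$,
$$
\Gamma\triangleq\mathbb E_\pi[\ln\eta(t_1)]
=\sum_{\tau\in\mathbb N}\mu_\tau\sum_{l=1}^{\tau}\sum_{i,j\in\mathcal M}\pi_i\,p_{i,j}^{(l-1)}\ln\zeta_{j,i}. \tag{6}
$$

**Lemma 3.2.** *If $\Gamma<0$, then $\mathbb P_i[J<\infty]=1$ for every $i\in\mathcal M$.*

**Proof.** From $\eta(t_1+k)=\eta(t_1)\eta'(k)$ we obtain
$$
J_{t_1+N}=J_{t_1}+\eta(t_1)J_N',\qquad N\in\mathbb N. \tag{7}
$$
Letting $N\to\infty$ shows that $J=\infty$ if and only if $J'=\infty$. Lemma 3.1 therefore applies to $G\triangleq\{J=\infty\}$, and we must show that $g=0$.

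By (7),
$$
D_N\triangleq\ln J_{t_1+N}-\ln J_N'=\ln\Big(\eta(t_1)+\frac{J_{t_1}}{J_N'}\Big).
$$
For fixed $N$, the variable $\mathbf 1_G\ln J_N$ is bounded, and its restart is $\mathbf 1_G\ln J'_N$. Since $J_{t_1+N}\ge J_N$, identity (5) yields
$$
\mathbb E_\pi[\mathbf 1_GD_N]\ \ge\ \mathbb E_\pi[\mathbf 1_G\ln J_N]-\mathbb E_\pi[\mathbf 1_G\ln J_N']=0. \tag{8}
$$

On $G$ we have $J_N'\to\infty$, so $D_N\to\ln\eta(t_1)$. To dominate $D_N$, let $z\triangleq\max_{i,j}\zeta_{i,j}$. Since $J'_N\ge1$,
$$
\ln\eta(t_1)\le D_N\le\ln\sum_{k=0}^{t_1}z^k\le t_1\ln(1+z).
$$
Both outer terms are integrable because $\hat\tau<\infty$. Dominated convergence in (8), followed by conditioning on $\mathcal H$ and Lemma 3.1, gives
$$
0\le\mathbb E_\pi[\mathbf 1_G\ln\eta(t_1)]=g\,\mathbb E_\pi[\ln\eta(t_1)]=g\,\Gamma .
$$
As $\Gamma<0$, we conclude that $g=0$. $\square$

## 4 Almost Sure Asymptotic Stabilization

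We can now prove the theorem with its original hypotheses and conclusion.

**Theorem 4.1** (Cetinkaya and Hayakawa, 2014). *Consider the system (2), where the mode signal is irreducible and aperiodic and is observed at the renewal instants of Section 2.1, which are independent of it and satisfy $\hat\tau<\infty$. Suppose that a positive-definite matrix $\tilde R$, matrices $L_i\in\mathbb R^{m\times n}$, and scalars $\zeta_{i,j}\in(0,\infty)$ satisfy the matrix inequalities*
$$
(A_i\tilde R+B_iL_j)^{\mathrm T}\tilde R^{-1}(A_i\tilde R+B_iL_j)\le\zeta_{i,j}\tilde R,\qquad i,j\in\mathcal M, \tag{9}
$$
*and the condition*
$$
\sum_{\tau\in\mathbb N}\mu_\tau\sum_{l=1}^{\tau}\sum_{i,j\in\mathcal M}\pi_i\,p_{i,j}^{(l-1)}\ln\zeta_{j,i}<0. \tag{10}
$$
*Then, with the gains $K_i=L_i\tilde R^{-1}$ and for every initial mode $r_0$, the zero solution of the closed-loop system (2), (3) is asymptotically stable almost surely.*

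**Proof.** Let $R\triangleq\tilde R^{-1}$, $V(x)\triangleq x^{\mathrm T}Rx$, and $\kappa\triangleq\lambda_{\max}(R)/\lambda_{\min}(R)$. Multiplying (9) by $R$ on the left and on the right gives
$$
(A_i+B_iK_j)^{\mathrm T}R\,(A_i+B_iK_j)\le\zeta_{i,j}R .
$$
Hence $V(x(k+1))\le\zeta_{r(k),\sigma(k)}V(x(k))$, and so $V(x(k))\le\eta(k)V(x_0)$. Summing over $k$, we get
$$
\sum_{k=0}^{\infty}\|x(k)\|^2\le\kappa J\,\|x_0\|^2 . \tag{11}
$$
By (6), condition (10) says that $\Gamma<0$. Lemma 3.2 shows that $J<\infty$ almost surely, so (11) gives $x(k)\to0$ almost surely.

The variable $J$ does not depend on $x_0$. Given $\epsilon,\rho>0$, choose $c>0$ with $\mathbb P[J>c]<\rho$, and set $\delta\triangleq\epsilon/\sqrt{\kappa c}$. If $\|x_0\|<\delta$, then (11) gives $\sup_k\|x(k)\|\le\epsilon$ on the event $\{J\le c\}$. This proves (1). $\square$

**Remark 4.2.** The steps of the original proof are avoided as follows.

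- The left side of (10) is simply the expectation (6). There is no chain of mode sequences, so its transition law, irreducibility and invariant distribution are not needed, nor is the resummation over sequences.
- Inequality (8) takes the place of both the countable-state ergodic theorem and the renewal strong law.
- The series $J$ includes every time step, so no unfinished observation interval has to be estimated.
- Bound (11) covers all times at once, so early and late times need no separate treatment.

One could also shorten the original calculation by adjoining the time since the last observation to $(r,\sigma)$, in the spirit of Ogura and Cetinkaya (2014). For $\mu$ with unbounded support, that route still needs an infinite-state chain, its invariant distribution, and the ergodic theorem.

**Remark 4.3.** The original proof also identifies the growth rate of $\eta$. This rate follows from Lemma 3.2 too. For $a>\Gamma/\hat\tau$, apply the lemma to the scalars $e^{-a}\zeta_{i,j}$, for which (6) equals $\Gamma-a\hat\tau<0$. It gives $e^{-ak}\eta(k)\to0$ almost surely. For $a<\Gamma/\hat\tau$, apply it to $e^{a}/\zeta_{i,j}$ to get $e^{ak}/\eta(k)\to0$ almost surely. Letting $a$ approach $\Gamma/\hat\tau$ through rational values from each side, we obtain
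$$
\lim_{k\to\infty}\frac1k\ln\eta(k)=\frac{\Gamma}{\hat\tau}\qquad\text{almost surely.}
$$

## 5 Illustrative Example

The following example shows why the proof takes expectations of $\ln J_N$ rather than of $J_N$.

**Example 5.1.** Take a scalar system with two modes, $A_1=2$, $A_2=-2$, $B_1=B_2=1$, and all transition probabilities equal to $1/2$. Let
$$
\mu_\tau=\frac{4}{\tau(\tau+1)(\tau+2)},\qquad\text{so that}\qquad \mathbb P[t_1\ge k]=\frac{2}{k(k+1)},\quad k\in\mathbb N.
$$
The intervals have mean $\hat\tau=2$ and infinite variance.

Choose $\tilde R=1$, $L_1=-3/2$ and $L_2=3/2$. Then (9) holds with equality for $\zeta_{1,1}=\zeta_{2,2}=1/4$ and $\zeta_{1,2}=\zeta_{2,1}=49/4$, and $x(k)^2=\eta(k)x_0^2$. The gain matches the mode at the first step of an interval. At each later step it matches with probability $1/2$, independently of the other steps. Therefore
$$
\Gamma=\ln\frac14+\frac{\hat\tau-1}{2}\Big(\ln\frac14+\ln\frac{49}{4}\Big)=\ln\frac7{16}<0,
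$$
and Theorem 4.1 applies.

On the other hand, restricting the expectation to $\{t_1\ge k\}$ gives
$$
\mathbb E[\eta(k)]\ge\frac{2}{k(k+1)}\cdot\frac14\Big(\frac{25}{4}\Big)^{k-1}\longrightarrow\infty .
$$
Thus $J$ is finite almost surely although $\mathbb E[J]=\infty$, and the closed loop is not mean square stable.

## 6 Conclusion

We have reproved the stabilization theorem of Cetinkaya and Hayakawa for a finite, irreducible, aperiodic mode signal observed at independent renewal instants with finite mean spacing. Their condition says that the logarithm of the growth bound over one observation interval has negative mean when the mode starts from its invariant distribution. One restart and one application of dominated convergence turn this into an almost surely finite bound on $\sum_k\|x(k)\|^2$, which gives both stability and convergence.

## References

Alsmeyer, G. and F. Buckmann (2016). Stability of perpetuities in Markovian environment. arXiv:1610.09965.

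Bolzern, P., P. Colaneri and G. De Nicolao (2004). On almost sure stability of discrete-time Markov jump linear systems. In *Proc. 43rd IEEE Conference on Decision and Control*.

Cetinkaya, A. and T. Hayakawa (2013). Discrete-time switched stochastic control systems with randomly observed operation mode. In *Proc. 52nd IEEE Conference on Decision and Control*, 85–90.

Cetinkaya, A. and T. Hayakawa (2014). Feedback control of switched stochastic systems using randomly available active mode information. arXiv:1409.2578.

Costa, O. L. V., M. D. Fragoso and R. P. Marques (2005). *Discrete-Time Markov Jump Linear Systems*. Springer.

Fitzsimmons, P. J. (2021). On a proof of the strong law of large numbers. arXiv:2111.05766.

Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics* **14**, 381–382.

Katok, A. and B. Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

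Levin, D. A. and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

Ogura, M. and A. Cetinkaya (2014). State-feedback stabilization of Markov jump linear systems with randomly observed Markov states. arXiv:1409.5202.

Ogura, M., A. Cetinkaya, T. Hayakawa and V. M. Preciado (2015). State feedback control of Markov jump linear systems with hidden-Markov mode observation. arXiv:1508.00232.
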